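\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}

\title{A Growth-Curve Condition for Global Optimality of Fixed Size Limits
under Separable Biomass Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider size-selective harvesting, with unrestricted effort, of a population
with constant recruitment whose growth and mortality depend on a weighted total
$E$ of the stock. Suppose that $E$ and the yield are both measured in biomass,
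that crowding divides the growth rate by a convex increasing function of $E$, and
that mortality is $\mu_0+\mu_1E$. Suppose also that the weight-at-age curve $w$
is bounded and nondecreasing with $0\le-a^2(\log w)''(a)\le3$, as it always is
for von Bertalanffy growth with cubic weight. We prove that a fixed minimum size
limit, after a finite transition, maximizes the long-run yield among all
time-dependent policies, however strong the feedback is. For every positive
discount rate, a fixed limit is globally optimal from its own stationary state.
Both results follow from one inequality, which also gives turnpike estimates.

Without the upper bound on the curvature, a periodic policy can beat every
stationary one. For general vital rates and weights satisfying two monotonicity
conditions, every policy is dominated by a moving size limit, and a discounted
optimum of this form exists from every initial state.
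\end{abstract}

\section{Introduction}

Let $x(t,l)\ge0$ be the density of a harvested stock over sizes
$l\in\Omega=[l_0,l_m)$, evolving by
\begin{equation}\label{eq:state}
\begin{gathered}
\partial_tx+\partial_l\big(g(E(t),l)x\big)=-\big(\mu(E(t),l)+u(t,l)\big)x,\\
g(E(t),l_0)x(t,l_0)=p,\qquad E(t)=\ip{\chi}{x(t)}:=\int_\Omega\chi(l)x(t,l)\,dl .
\end{gathered}
\end{equation}
The manager chooses the fishing mortality $u\ge0$ so as to maximize
\[
J_r=\int_0^\infty e^{-rt}\ip{\pi}{u(t)x(t)}\,dt,
\]
or the long-run average yield when $r=0$.

Yu and Wang \cite{YW} derived the stationary first-order conditions for this
problem and showed that the feedback changes the adjoint equation by a term of
rank one. They left open the existence of an optimizer, the sufficiency of these
conditions, and the form of the dynamic policy. The practical question behind
these is whether a fixed minimum size limit is really the best policy. A manager
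could instead thin the stock periodically so that young fish grow faster.
First-order conditions cannot exclude this, because the problem is not concave.

We answer the question for unrestricted effort and the biomass model
\begin{equation}\label{eq:biomass}
\chi=\pi,\qquad g(E,l)=\frac{g_0(l)}{h(E)},\qquad \mu(E,l)=\mu_0+\mu_1E,
\end{equation}
with $h$ convex and nondecreasing. Let $w(a)$ be the weight reached after growing
for a time $a$ at speed $g_0$. Our main hypothesis is
\begin{equation}\label{eq:curv}
0\le-a^2(\log w)''(a)\le3\qquad(a>0).
\end{equation}
It involves neither the feedback, nor the recruitment, nor the discount rate.
Let $x^*$ solve the stationary first-order conditions with a positive price of
crowding, with adjoint $\lambda$ and yield rate $Y^*$. For $r>0$ we prove that
every policy, from every initial state $x_0$, satisfies
\begin{equation}\label{eq:intro}
J_r+c\int_0^\infty e^{-rt}\frac{(E-E^*)^2}{h(E)}\,dt
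\le\frac{Y^*}{r}+\ip{\lambda}{x_0-x^*}+C\|x_0-x^*\|_{L^1}^2
\end{equation}
with $c>0$. A finite-horizon version holds for $r=0$.

The proof compares the stock with a passive population, which experiences the
same path $E(\cdot)$ but is never harvested. The comparison removes the control
and leaves two competing terms: the immediate cost of a fluctuation in $E$, and
its delayed benefit through the young cohorts. Condition \eqref{eq:curv} and the
adjoint equation together bound the benefit by $0.97$ times the cost, up to
remainders that have the favorable sign.

Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:model} sets up
the model. The results are stated in Section~\ref{sec:main} and proved in
Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} lists their limitations.
Two auxiliary lemmas are in the appendices.

\section{Literature Review}\label{sec:lit}

Without feedback, the best rule goes back to Beverton and Holt \cite{BH}: harvest
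each cohort when its biomass peaks. Biomass-dependent growth, which is well
documented in fish \cite{LE}, couples the cohorts and destroys this argument.
For structured harvesting problems there are existence theorems, maximum
principles and bang--bang results \cite{Anita,HYGX,Kato}. Optimality of a steady
state cannot be taken for granted, since pulse fishing can be optimal in
age-structured models \cite{Tahvonen}. Global optimality and turnpike theorems
are known for the Mitra--Wan forest \cite{MW,FFF}, where the dynamics are linear
and the objective is concave.

The closest work is \cite{YW} and its companions, all with bounded effort. In
\cite{YWL}, a threshold policy is derived after dropping the feedback term from
the adjoint and assuming a single-crossing condition. In \cite{Wang}, an optimum
is shown to exist on a finite horizon in a class of controls of bounded
variation, and harvest windows are found numerically. In \cite{WY}, an optimum is
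shown to exist among stationary policies on a nonresonant branch of equilibria.
We know of no earlier proof that a stationary policy is optimal among all
time-dependent ones when strong feedback acts on the growth rate.

Several of our tools are classical. The change to physiological time is standard
for separable growth; see \cite{MD}. Measuring a loss of value at stationary
prices is the method of Gale \cite{Gale} and of \cite{MW}, known in control theory
as dissipativity \cite{AAR}. The loss is usually signed by concavity; we sign it
by a small-gain estimate in the spirit of \cite{Zames}. The exchange argument in
Theorem~\ref{thm:moving} uses the bathtub principle \cite{LL}, and the example in
Theorem~\ref{thm:periodic} follows the frequency test of periodic control
\cite{BFG}.

This paper adds three results. The main one is inequality \eqref{eq:intro}, with
its consequences for sufficiency, long-run yield and convergence. The second is
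an example showing that log-concavity of $w$ alone is not enough. The third is
the existence and threshold form of an optimal dynamic policy under monotonicity
conditions on the data, with no assumption on the adjoint or on the strength of
the coupling.

\section{Model}\label{sec:model}

\subsection{Standing assumptions}

\begin{assumption}[Coefficients and data]\label{ass:general}
We have $0<l_0<l_m<\infty$ and $g,\mu\in C^1([0,\infty)\times[l_0,l_m])$, with
$g>0$ for $l<l_m$, $g(E,l_m)=0$ and $\mu\ge\mu_0>0$. The weights
$\chi>0$ and $\pi\ge0$ belong to $C^1([l_0,l_m])$. The recruitment $p>0$ is
constant and $x_0\in L^1_+(\Omega)$.
\end{assumption}

Thus $l_m$ is the asymptotic size. An exit at a smaller size, as in \cite{YW}, is
a compulsory removal and only restricts the policies defined next.

\subsection{Harvesting programs and the passive population}

Label individuals by $\xi<l_m$. A label $\xi\ge l_0$ denotes an initial individual
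of size $\xi$, with entry time $\tau(\xi)=0$ and density $n(\xi)=x_0(\xi)$. A label
$\xi<l_0$ denotes a recruit, entering at size $l_0$ at time $\tau(\xi)=l_0-\xi$,
with $n(\xi)=p$. For a locally bounded measurable path $E\ge0$ and
$t\ge\tau(\xi)$, size and natural survival are given by
\[
\partial_tL(t,\xi)=g(E(t),L(t,\xi)),\qquad
\Pi(t,\xi)=\exp\Big[-\int_{\tau(\xi)}^t\mu(E(t'),L(t',\xi))\,dt'\Big].
\]
The map $L(t,\cdot)$ is increasing.

\begin{definition}[Program]
Let $z(t,\xi)\in[0,1]$ be measurable, nonincreasing and right-continuous in $t$,
and equal to $1$ for $t<\tau(\xi)$. It is the fraction of cohort $\xi$ not yet
harvested. Define the stock $x(t)$ by
\[
\ip{f}{x(t)}=\int_{l_0-t}^{l_m}f(L(t,\xi))\,\Pi(t,\xi)\,z(t,\xi)\,n(\xi)\,d\xi .
\]
The pair $(z,E)$ is a \emph{program} from $x_0$ if $E(t)=\ip{\chi}{x(t)}$ for
a.e.\ $t$. We then use this formula to define $E(t)$ for every $t$. A program is
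a \emph{moving size limit} if $z(t,\xi)=\one_{\{\xi<W(t)\}}$ for $t\ge0$, with $W$
nonincreasing. It is \emph{stationary} if $x(t)$ does not depend on $t$.
\end{definition}

Every solution of \eqref{eq:state} with a bounded control gives a program, with
$z=\exp(-\int u)$ along characteristics. Programs also allow instantaneous
removal. The discounted catch and the yield are
\[
\mathcal C_{r,T}(f)=\int_{l_0-T}^{l_m}\int_{[\tau(\xi),T]}
e^{-rt}f(L)\,\Pi\,(-d_tz)\,n(\xi)\,d\xi,\qquad
J_{r,T}=\mathcal C_{r,T}(\pi),\qquad J_r=\lim_{T\to\infty}J_{r,T}.
\]
The \emph{passive population} $\bar x$ of a program is obtained by replacing $z$
by $1$ while keeping the path $E$. Hence $0\le x\le\bar x$. Under a moving size
limit, $x(t)$ equals $\bar x(t)$ below some size and vanishes above it.

\subsection{Biomass feedback}

\begin{assumption}[Biomass model]\label{ass:biomass}
The rates have the form \eqref{eq:biomass}. The function $h\in C^1([0,\infty))$ is
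positive, convex and nondecreasing, $\mu_1\ge0$, and $h'(E)+\mu_1>0$ for $E>0$.
In the variable $a=\int_{l_0}^ldl'/g_0(l')\in[0,\infty)$, the weight
$w(a):=\pi(l)$ is $C^2$ and nondecreasing.
\end{assumption}

Under this assumption we write densities with respect to $a$. Individuals then
move at speed $1/h(E)$. We put $\mu(E)=\mu_0+\mu_1E$ and $\rho=w'/w$.

Examples of $h$ are $e^{\alpha E}$ and $(1+\alpha E)^k$ with $\alpha>0$ and
$k\ge1$. For von Bertalanffy growth, $g_0=K(l_m-l)$, we have
$l=l_m(1-e^{-K(a+a_0)})$ with $a_0>0$, and so
\[
0<-(\log l)''=\frac{K^2}{4\sinh^2(K(a+a_0)/2)}<\frac1{a^2}.
\]
Therefore $\pi=l^b$ with $0<b\le3$ satisfies \eqref{eq:curv} for all $K,l_0,l_m$,
and $\rho$ is strictly decreasing.

Since $w$ is bounded, \eqref{eq:curv} implies $\rho(\infty)=0$. Integration gives
\begin{equation}\label{eq:rho}
0\le\rho(A)\le\frac3A,\qquad
0\le\rho(a)-\rho(A)\le\frac3a-\frac3A\qquad(0<a\le A).
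\end{equation}
If $\rho(0)\le h(0)(\mu_0+r)$, then $w'/h(E)-(\mu(E)+r)w\le0$ everywhere. By
Lemma~\ref{lem:balance}, harvesting every individual on entry is then optimal from
every initial state. So the case of interest is
\begin{equation}\label{eq:nontrivial}
\rho(0)>h(0)(\mu_0+r).
\end{equation}

\subsection{Fixed size limits and the stationary adjoint}

For $E^*,A>0$, write $h^*=h(E^*)$, $\mu^*=\mu(E^*)$ and $M=\mu^*+r$, and set
\[
x^*(a)=ph^*e^{-h^*\mu^*a}\one_{\{a<A\}},\qquad Y^*=pw(A)e^{-h^*\mu^*A}.
\]
If $E^*=\ip{w}{x^*}$, harvesting each individual at $a=A$ is a stationary program
with state $x^*$ and yield rate $Y^*$. Define
\[
\varphi(a)=\one_{\{a<A\}}\int_a^A(\rho(b)-\rho(A))w(b)e^{-h^*M(b-a)}\,db,\qquad
\lambda=w+\varphi,\qquad \Gamma=\frac{\rho(A)}{h^*}-M .
\]
Then $\lambda\in C^1$, $\lambda=w$ on $[A,\infty)$, and
\begin{equation}\label{eq:adjoint}
\lambda'/h^*-M\lambda=\Gamma w\qquad\text{on }(0,A).
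\end{equation}
Here $\lambda$ is the value of a live individual and $\Gamma$ is the price of
crowding. On $(0,A)$, \eqref{eq:adjoint} is the rank-one adjoint equation of
\cite{YW} precisely when
$\Gamma=\ip{h'(E^*)\lambda'/(h^*)^2+\mu_1\lambda}{x^*}$. By \eqref{eq:adjoint},
this condition is equivalent to
\begin{equation}\label{eq:foc}
(1-R)\Gamma=\beta(1+\kappa),
\end{equation}
where
\[
R=\frac{E^*h'(E^*)}{h^*},\qquad \beta=RM+\mu_1E^*>0,\qquad
\kappa=\frac{\ip{\varphi}{x^*}}{E^*}.
\]

\begin{definition}[Extremal]
The pair $(E^*,A)$ is an \emph{extremal} for the discount rate $r$ if
$E^*=\ip{w}{x^*}$, equation \eqref{eq:foc} holds, and $\Gamma>0$.
\end{definition}

Dividing $g_0$ and $h$ by the same constant rescales $a$ and preserves all our
assumptions. \emph{Once an extremal is fixed, we normalize $h(E^*)=1$.}

\section{Main Results}\label{sec:main}

Assumption~\ref{ass:general} is always in force. In
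Sections~\ref{sub:gain}--\ref{sub:long} we also require
Assumption~\ref{ass:biomass} and condition \eqref{eq:curv}.

\subsection{Existence and threshold structure for general rates}

\begin{theorem}[Moving size limits dominate]\label{thm:moving}
Let $r\ge0$. Suppose that, for each $E\ge0$, the functions
\[
I_\chi=\frac{g\chi'-\mu\chi}{\chi},\qquad I_\pi=\frac{g\pi'-(\mu+r)\pi}{\chi}
\]
are nonincreasing in $l$. Then for every program there is a moving size limit,
with the same $x_0$ and the same path $E$, for which
$J_{r,T}+e^{-rT}\ip{\pi}{x(T)}$ is at least as large for every $T$. If $r>0$, then
for every $x_0$ some moving size limit maximizes $J_r$ over all programs.
\end{theorem}

The hypothesis holds in the biomass model whenever $w$ is log-concave. It also
holds for $g=K(l_m-l)/h(E)$, $\mu=\mu(E)$, $\pi=l^3$ and $\chi=l^b$ with
$2\le b\le3$, for arbitrary $h$ and $\mu$. This includes the crowding weight
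$\chi=l^2$ used in \cite{YWL}.

\subsection{Extremals and a uniform gain bound}\label{sub:gain}

\begin{proposition}[Existence of extremals]\label{prop:extremal}
An extremal exists for every $r\ge0$ satisfying \eqref{eq:nontrivial}. Every
extremal has $0\le R<1$. The closure map
$\Phi(E)=ph(E)\int_0^Aw(a)e^{-h(E)\mu(E)a}da$ of its size limit satisfies
$\Phi'(E^*)\le R$.
\end{proposition}

So an extremal never lies at the closure resonance $\Phi'(E^*)=1$ of \cite{YW}.
The next lemma bounds the quantity that controls time-dependent deviations.

\begin{lemma}[Uniform gain bound]\label{lem:gain}
For an extremal, put $\psi=\varphi x^*/E^*\ge0$, so that $\kappa=\int_0^A\psi$, and
let $N=\int_0^A\psi(a)(e^{\beta a}-1)\,da$. Then
\[
G:=R\kappa+\Big(1+\frac R2\Big)N\le0.97 .
\]
\end{lemma}

\subsection{Global optimality}

Given an extremal and a program, let
\[
D(t)=\int_0^\infty w(a)\,|\rho(a)-\rho(A)|\,
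\big|x(t,a)-\one_{\{a<A\}}\bar x(t,a)\big|\,da .
\]
This measures the individuals harvested too early or too late.

\begin{theorem}[Global loss inequality]\label{thm:main}
Let $(E^*,A)$ be an extremal for $r\ge0$, and put $c=\beta/(50E^*)$. There is a
constant $C$ such that, for every $x_0$, every program from $x_0$ and every $T>0$,
\begin{multline}\label{eq:main}
J_{r,T}+\int_0^Te^{-rt}\,\frac{c(E-E^*)^2+D}{h(E)}\,dt
\le Y^*\int_0^Te^{-rt}dt+\ip{\lambda}{x_0-x^*}\\
-e^{-rT}\ip{\lambda}{x(T)-x^*}+C\|x_0-x^*\|_{L^1}^2 .
\end{multline}
\end{theorem}

\begin{corollary}[Sufficiency of the first-order conditions]\label{cor:suff}
Let $(E^*,A)$ be an extremal for $r>0$. From $x_0=x^*$, the fixed limit $A$
maximizes $J_r$ over all programs. Every maximizer has $E(t)=E^*$ for a.e.\ $t$.
If $\rho$ is strictly decreasing, it also has $x(t)=x^*$ for a.e.\ $t$.
\end{corollary}

\subsection{Long-run yield and the turnpike property}\label{sub:long}

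\begin{theorem}[Maximal long-run yield]\label{thm:long}
Suppose that \eqref{eq:nontrivial} holds with $r=0$. Then the extremal $(E^*,A)$
for $r=0$ is unique, and there is $T_1<\infty$ such that the following hold for
every $x_0$. The constant $C_0$ depends on $x_0$, but not on $T$ or $r$.
\begin{enumerate}
\item[(a)] Some moving size limit has $x(t)=x^*$ for all $t\ge T_1$.
\item[(b)] The supremum $V_T$ of $J_{0,T}$ over all programs satisfies
$|V_T-Y^*T|\le C_0$. Thus $Y^*$ is the maximal long-run average yield, and the
program in (a) attains it.
\item[(c)] If $J_{0,T}\ge V_T-1$, then $\int_0^T(E-E^*)^2dt\le C_0$. If a program
maximizes $J_r$ for some $r>0$, then $\int_0^\infty e^{-rt}(E-E^*)^2dt\le C_0$.
\item[(d)] Unless $J_{0,T}-Y^*T\to-\infty$ as $T\to\infty$, a program has
$E(t)\to E^*$. If $\rho$ is strictly decreasing, it then also has $x(t)\to x^*$
in $L^1$.
\end{enumerate}
\end{theorem}

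\subsection{Periodic harvesting without the curvature bound}

\begin{theorem}[Log-concavity is not enough]\label{thm:periodic}
There is a model satisfying Assumptions~\ref{ass:general} and~\ref{ass:biomass},
with $h$ affine, $\mu$ constant and $w$ log-concave, in which a periodic moving
size limit has an average yield strictly larger than the supremum of the yield
rates of all stationary programs.
\end{theorem}

\section{Proofs}\label{sec:proofs}

We use throughout the balance identity \eqref{eq:balance} and the a priori bounds
of Lemma~\ref{lem:balance}.

\subsection{Proof of the threshold structure}

\begin{proof}[Proof of Theorem~\ref{thm:moving}]
Given $(z,E)$, put $m(t,\xi)=\chi(L)\Pi n$. Let $W(t)$ be the least number in
$[l_0-t,l_m]$ with $\int_{l_0-t}^{W(t)}m(t,\xi)\,d\xi=E(t)$. The function
\[
d(t,\xi)=\one_{\{\xi<W(t)\}}-z(t,\xi)
\]
is nonnegative to the left of $W(t)$, nonpositive to the right, and has integral
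zero against $m(t,\cdot)$. Hence
\begin{equation}\label{eq:bathtub}
\int_{l_0-t}^{l_m}F(\xi)\,d(t,\xi)\,m(t,\xi)\,d\xi\ge0
\quad\text{for every bounded nonincreasing }F,
\end{equation}
as one sees by subtracting from $F$ its value, or a one-sided limit, at $W(t)$.

We first check that $W$ is nonincreasing, so that no harvested cohort is needed
again. Let $t_1<t_2$. For $\xi\ge l_0-t_1$,
\[
m(t_2,\xi)=m(t_1,\xi)\exp\int_{t_1}^{t_2}I_\chi(E(t),L(t,\xi))\,dt,
\]
and the exponential is nonincreasing in $\xi$. Apply \eqref{eq:bathtub} at time
$t_1$, and then use $z(t_2,\cdot)\le z(t_1,\cdot)\le1$. This gives
\[
\int_{l_0-t_2}^{W(t_1)}m(t_2,\xi)\,d\xi
\ge\int_{l_0-t_2}^{l_0-t_1}m(t_2,\xi)\,d\xi
+\int_{l_0-t_1}^{l_m}z(t_1,\xi)\,m(t_2,\xi)\,d\xi\ge E(t_2).
\]
Thus $W(t_2)\le W(t_1)$. Making $W$ right-continuous changes it at countably many
times, so it defines a moving size limit with path $E$. Call its stock $\hat x$.
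Taking $F=I_\pi(E(t),L(t,\cdot))$ in \eqref{eq:bathtub} gives
$\ip{g\pi'-(\mu+r)\pi}{\hat x(t)-x(t)}\ge0$ for a.e.\ $t$. The first assertion now
follows from \eqref{eq:balance} with $f=\pi$.

For $r>0$, identity \eqref{eq:balance} becomes
\begin{equation}\label{eq:Jr}
J_r=\ip{\pi}{x_0}+\int_0^\infty e^{-rt}
\big[p\pi(l_0)+\ip{g\pi'-(\mu+r)\pi}{x(t)}\big]dt .
\end{equation}
By the first assertion there is a maximizing sequence of moving size limits
$(W_j,E_j)$. The functions $W_j$ and $E_j(t)-\bar Ct$ are nonincreasing and locally
uniformly bounded. By Helly's theorem, $(W_j,E_j)\to(W,E)$ pointwise along a
subsequence. Gr\"onwall's inequality gives $L_j\to L$ and $\Pi_j\to\Pi$ pointwise,
where $L$ and $\Pi$ belong to the path $E$. Make $W$ right-continuous. By dominated
convergence, $\ip{f}{x_j(t)}\to\ip{f}{x(t)}$ for every continuous $f$ and all but
countably many $t$. Taking $f=\chi$ shows that the limit is a program, and
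dominated convergence in \eqref{eq:Jr} shows that it is optimal.
\end{proof}

\subsection{Proofs for extremals and the gain bound}

\begin{proof}[Proof of Proposition~\ref{prop:extremal}]
The unharvested biomass at a frozen level $E$ is
$p\int_0^\infty w(b/h(E))e^{-\mu(E)b}db$. It is positive, continuous and
nonincreasing in $E$, so it equals $E$ at a unique $E_\infty>0$. For
$E^*\in(0,E_\infty)$, the equation $E^*=\ip{w}{x^*}$ determines $A$ uniquely and
continuously. Moreover $A\to0$ as $E^*\to0$, and $A\to\infty$ as $E^*\to E_\infty$.

Regard $\Gamma$ and $F=(1-R)\Gamma-\beta(1+\kappa)$ as functions of $E^*$. As
$E^*\to0$ we have $R,\beta,\kappa\to0$, so $\Gamma$ and $F$ both tend to
$\rho(0)/h(0)-\mu_0-r>0$. Near $E_\infty$ we have $\Gamma<0$, because
$\rho(\infty)=0$. At the first zero $E_1$ of $\Gamma$ we have
$F=-\beta(1+\kappa)<0$. So $F$ has a zero in $(0,E_1)$, and this is an extremal.

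For any extremal, \eqref{eq:foc} and $\Gamma,\beta>0$ give $R<1$. Finally,
$\Phi/h$ is nonincreasing, so $\Phi'(E^*)\le\Phi(E^*)h'(E^*)/h^*=R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
Let $q=wx^*/E^*$, a probability density on $(0,A)$. By the definition of $\varphi$,
\begin{equation}\label{eq:psi}
\psi(a)=\int_a^A(\rho(b)-\rho(A))\,q(b)\,e^{-r(b-a)}\,db
\le\int_a^A(\rho(b)-\rho(A))\,q(b)\,db .
\end{equation}

\emph{Step 1: $\kappa<0.91$.} For $\theta\in[0,1]$ set
\[
f(\theta)=\frac{w(A\theta)}{w(A)}e^{A\rho(A)(1-\theta)},\qquad
f_0(\theta)=\theta^3e^{3(1-\theta)} .
\]
By \eqref{eq:rho}, $f'/f=A(\rho(A\theta)-\rho(A))\le3/\theta-3=f_0'/f_0$. Since
$f(1)=f_0(1)=1$, it follows that $f\ge f_0$. Define
\[
\kappa_0=\Big(\int_0^1f_0\Big)^{-1}-1=\frac{27}{2(e^3-13)}-1<0.91 .
\]
For $b\in[0,1]$, integration by parts gives
\begin{align*}
\int_b^1(\theta f'-\kappa_0f)\,d\theta
&=1-bf(b)-(1+\kappa_0)\int_b^1f\\
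&\le1-bf_0(b)-(1+\kappa_0)\int_b^1f_0
=\int_b^1\big(3(1-\theta)-\kappa_0\big)f_0\,d\theta\le0 .
\end{align*}
The last inequality holds because the last integral vanishes at $b=0$ and its
integrand changes sign once, from positive to negative. As all these tail
integrals are nonpositive, $\theta f'-\kappa_0f$ has a nonpositive integral against
every positive increasing function. Now $q(A\theta)$ is proportional to
$f(\theta)e^{(\Gamma+r)A\theta}$, and $\Gamma+r>0$. Hence \eqref{eq:psi} gives
\[
\kappa\le\int_0^Ab\,(\rho(b)-\rho(A))\,q(b)\,db
=\frac{\int_0^1\theta f'e^{(\Gamma+r)A\theta}d\theta}
{\int_0^1fe^{(\Gamma+r)A\theta}d\theta}\le\kappa_0 .
\]

\emph{Step 2: the first-order condition limits $\zeta:=\beta A$.} Since
$\mu_1E^*\le M$, we have $\beta\le(1+R)M$. By \eqref{eq:foc} and \eqref{eq:rho},
\[
(1+\kappa)\zeta=(1-R)(A\rho(A)-AM)\le(1-R)\Big(3-\frac{\zeta}{1+R}\Big).
\]
Therefore
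\begin{equation}\label{eq:zeta}
\zeta\le\frac{3(1-R^2)}{2+\kappa(1+R)}\le\frac32 .
\end{equation}

\emph{Step 3: $N\le0.55\,\zeta$.} We use \eqref{eq:psi}, Fubini's theorem, and the
bound $b(\rho(b)-\rho(A))\le3(1-b/A)$. Since $\theta(1-\theta)\le1/4$, and
$\theta^k(1-\theta)\le4/27$ for $k\ge2$, we get
\[
N\le\max_{0\le\theta\le1}3(1-\theta)\sum_{k\ge1}\frac{(\zeta\theta)^k}{(k+1)!}
\le\zeta\Big(\frac38+\frac49\sum_{k\ge2}\frac{\zeta^{k-1}}{(k+1)!}\Big).
\]
For $\zeta\le3/2$ the last sum is at most $\frac49(e^{3/2}-\frac{29}8)<0.39$. So
the bracket is less than $0.55$.

\emph{Step 4.} Steps 2 and 3 give
\[
G\le R\kappa+\frac{1.65\,(1+R/2)(1-R^2)}{2+\kappa(1+R)} .
\]
The right side is convex in $\kappa$, so it suffices to bound it at $\kappa=0$ and
$\kappa=0.91$. At $\kappa=0$ it is at most
$0.825\,(1+R/2-R^2)\le0.825\cdot17/16<0.88$. At $\kappa=0.91$, the ratio
$(1+R/2)/(2.91+0.91R)$ is increasing in $R$ and so is at most $1.5/3.82$. The right
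side is then at most
\[
0.91R+0.65(1-R^2)\le0.65+\frac{0.91^2}{2.6}=0.9685 .\qedhere
\]
\end{proof}

\subsection{Proof of global optimality}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $y=E/E^*-1\ge-1$, and regard
\[
H=h(E),\qquad U_0=h(E)\mu(E)-\mu^*,\qquad U=h(E)(\mu(E)+r)-M
\]
as functions of $y$. They are convex and nondecreasing, because a product of
positive convex nondecreasing functions is again of this kind. We have $H(0)=1$,
$H'(0)=R$, $U(0)=U_0(0)=0$ and $U'(0)=\beta$. Thus
\[
\tilde H:=H-1-Ry\ge0,\qquad \tilde U:=U-\beta y\ge0,
\]
and $\tilde U$ is nondecreasing on $[0,\infty)$. Also $U=U_0+r(H-1)$, where both
terms have the sign of $y$ or vanish. Writing $y_\pm=\max(\pm y,0)$, we obtain
\begin{equation}\label{eq:onesided}
-Ry_-\le H-1\le Ry_++\tilde H,\qquad
-\beta y_-\le U_0\le\beta y_++\tilde U(y_+).
\end{equation}

\emph{Step 1: an exact formula for the yield.} Let
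$k=(\rho-\rho(A))w\one_{\{a<A\}}$. Since $\rho$ is nonincreasing and $x\le\bar x$,
\[
\ip{w'}{x}=\rho(A)E+\ip{k}{\bar x}-D .
\]
Moreover $\varphi'=M\varphi-k$ and $\mu(E)+r=(M+U)/H$. Consequently
\begin{align*}
\ip{w'/H-(\mu(E)+r)w}{x}&=\big[(\Gamma-U)E+\ip{k}{\bar x}-D\big]/H,\\
\ip{\varphi'/H-(\mu(E)+r)\varphi}{\bar x}
&=-\big[\ip{k}{\bar x}+U\ip{\varphi}{\bar x}\big]/H .
\end{align*}
Add the balance identity for $x$ with $f=w$ to the one for $\bar x$ with
$f=\varphi$. With $v=\bar x/x^*$ on $(0,A)$, the result is
\begin{multline}\label{eq:exact}
J_{r,T}+e^{-rT}\big(\ip{w}{x(T)}+\ip{\varphi}{\bar x(T)}\big)\\
=\ip{\lambda}{x_0}+\int_0^Te^{-rt}
\Big[p\lambda(0)+\Gamma E^*-\frac{E^*Q+D}{H}\Big]dt,
\end{multline}
where
\[
Q=\Gamma(H-1-y)+U\Big(1+y+\int_0^A\psi v\,da\Big).
\]
Integrating \eqref{eq:adjoint} against $x^*$ gives
$p\lambda(0)+\Gamma E^*=Y^*-r\ip{\lambda}{x^*}$. Also
$\ip{\varphi}{\bar x}\ge\ip{\varphi}{x}$.

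Pass to the physiological time $s=\int_0^tdt'/H$, and put
$\omega(s)=e^{-rt(s)}\one_{\{t(s)\le T\}}$ for $s\ge0$. Write
$\|f\|^2=\int_0^\infty\omega f^2\,ds$ and $\delta=\|x_0-x^*\|_{L^1}$. By
\eqref{eq:exact}, inequality \eqref{eq:main} will follow from
\begin{equation}\label{eq:goal}
\int_0^\infty\omega Q\,ds\ge\frac{\beta}{50}\|y\|^2-C'\delta^2 .
\end{equation}

\emph{Step 2: cancellation of the linear terms.} Substitute $H=1+Ry+\tilde H$ and
$U=\beta y+\tilde U$ into $Q$. The term $[\beta(1+\kappa)-(1-R)\Gamma]\,y$ vanishes
by \eqref{eq:foc}, and what remains is
\[
Q=\beta y^2+\Gamma\tilde H+\tilde U\Big(1+y+\int_0^A\psi v\,da\Big)
-\beta y\int_0^A\psi(1-v)\,da .
\]
Since $\tilde U$, $\psi$, $v$ and $1+y$ are nonnegative,
\begin{equation}\label{eq:Q}
Q\ge\beta y^2+\Gamma\tilde H+y_+\tilde U(y_+)-\beta y\int_0^A\psi(1-v)\,da .
\end{equation}

\emph{Step 3: the passive population.} Extend $y$ by zero to $s<0$, and set
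\begin{equation}\label{eq:v}
v^\circ(s,a)=H(y(s-a))\exp\Big[-\int_0^aU_0(y(s-b))\,db\Big].
\end{equation}
In the variables $(s,a)$ individuals move at unit speed, and recruits enter with
density $pH$. Hence $v=v^\circ$ for $a<s$. For $s<a<A$ we have
$v=v^\circ\,x_0(a-s)/x^*(a-s)$, and there $v^\circ\le e^{\beta A}$ by
\eqref{eq:onesided} and $y_-\le1$. Since $\psi$ and $1/x^*$ are bounded on $(0,A)$,
there is a constant $C_1$ with
\[
\Big|\int_0^A\psi(v-v^\circ)\,da\Big|\le C_1\delta\one_{\{s<A\}} .
\]
Replacing $v$ by $v^\circ$ therefore changes the $\omega$-integral of the right
side of \eqref{eq:Q} by at most
\begin{equation}\label{eq:initial}
0.01\,\beta\|y\|^2+25\beta AC_1^2\delta^2 .
\end{equation}

We need two pointwise bounds on $v^\circ$. For $X\ge0$ and real $Z$ one has
$1-Xe^{-Z}\le(1-X)_++Z_+$. With \eqref{eq:onesided} this gives
\begin{equation}\label{eq:lower}
1-v^\circ\le Ry_-(s-a)+\int_0^a\big[\beta y_++\tilde U(y_+)\big](s-b)\,db .
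\end{equation}
Next, let $\theta=a^{-1}\int_0^ay_-(s-b)\,db\in[0,1]$. The exponential in
\eqref{eq:v} is at most $e^{\beta a\theta}$, and
$e^{\beta a\theta}\le1+(e^{\beta a}-1)\theta\le e^{\beta a}$. Hence
\begin{equation}\label{eq:upper}
v^\circ-1\le e^{\beta a}\big[Ry_++\tilde H(y)\big](s-a)
+\frac{e^{\beta a}-1}{a}\int_0^ay_-(s-b)\,db .
\end{equation}

\emph{Step 4: the delayed term.} Because $\omega$ is nonincreasing,
\begin{equation}\label{eq:shift}
\int_0^\infty\omega(s)f(s-b)\,ds\le\int_0^\infty\omega f\,ds
\end{equation}
for every $b\ge0$ and every $f\ge0$ that vanishes on $s<0$. Let
$P(X)=\int_0^X\tilde U$ for $X\ge0$. Convexity of $P$ gives
\[
X\tilde U(Z)\le P(X)+\big[Z\tilde U(Z)-P(Z)\big]\qquad(X,Z\ge0).
\]
The bracket is nonnegative and vanishes at $Z=0$. So \eqref{eq:shift} yields
\begin{equation}\label{eq:young}
\int_0^\infty\omega(s)\,y_+(s)\,\tilde U(y_+(s-b))\,ds
\le\int_0^\infty\omega\,y_+\tilde U(y_+)\,ds .
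\end{equation}
Write $y(1-v^\circ)=y_+(1-v^\circ)+y_-(v^\circ-1)$ and insert \eqref{eq:lower} and
\eqref{eq:upper}. Bound the bilinear terms by the Cauchy--Schwarz inequality and
\eqref{eq:shift}. Bound the $\tilde U$ term by \eqref{eq:young}, and the $\tilde H$
term by $y_-\le1$ and \eqref{eq:shift}. For each $a\in(0,A)$ this gives
\begin{multline*}
\int\omega\,y(1-v^\circ)\,ds
\le R(1+e^{\beta a})\|y_+\|\|y_-\|+\beta a\|y_+\|^2+(e^{\beta a}-1)\|y_-\|^2\\
+a\int\omega\,y_+\tilde U(y_+)\,ds+e^{\beta a}\int\omega\tilde H\,ds .
\end{multline*}
Since $\|y_+\|^2+\|y_-\|^2=\|y\|^2$ and $\beta a\le e^{\beta a}-1$, the first three
terms sum to at most $[R+(1+R/2)(e^{\beta a}-1)]\|y\|^2$. Multiply by
$\beta\psi(a)$ and integrate over $a$:
\[
\beta\int\omega\,y\int_0^A\psi(1-v^\circ)\,da\,ds
\le\beta G\|y\|^2+N\int\omega\,y_+\tilde U(y_+)\,ds
+\beta(\kappa+N)\int\omega\tilde H\,ds .
\]
By Lemma~\ref{lem:gain}, $N\le G\le0.97$. By \eqref{eq:foc},
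$\beta(\kappa+N)\le\beta(1+\kappa)\le\Gamma$. The last two terms are therefore
absorbed by the corresponding terms of \eqref{eq:Q}. Together with
\eqref{eq:initial}, this gives
\[
\int\omega Q\,ds\ge(1-0.97-0.01)\,\beta\|y\|^2-25\beta AC_1^2\delta^2,
\]
which is \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:suff}]
Put $x_0=x^*$ in \eqref{eq:main} and let $T\to\infty$. Then $J_r\le Y^*/r$, which
is the yield of the fixed limit. Equality forces $E=E^*$ and $D=0$ a.e. The first
condition gives $\bar x=x^*$ on $(0,A)$. If $\rho$ is strictly decreasing, the
second then gives $x=x^*$.
\end{proof}

\subsection{Proof of the long-run theorem}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Fix an extremal for $r=0$. Part (a) is Lemma~\ref{lem:steer}. Since $\lambda\ge0$
and $h(E)\le h(\bar E)$, inequality \eqref{eq:main} gives constants $c_2,C_2>0$,
depending on $x_0$, such that every program satisfies
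\begin{equation}\label{eq:long}
J_{0,T}+c_2\int_0^T\big[(E-E^*)^2+D\big]dt\le Y^*T+C_2\qquad(T>0).
\end{equation}
The program in (a) has $J_{0,T}\ge Y^*(T-T_1)$. This proves (b) and the first
claim of (c).

By Fubini's theorem, $J_r=\int_0^\infty re^{-rT}J_{0,T}\,dT$. So the program in (a)
has $J_r\ge Y^*/r-Y^*T_1$, while \eqref{eq:long} gives, for every program,
\[
J_r+c_2\int_0^\infty e^{-rt}(E-E^*)^2dt\le Y^*/r+C_2 .
\]
This proves the second claim of (c).

For (d), suppose that $J_{0,T}-Y^*T$ does not tend to $-\infty$. By
\eqref{eq:long}, $(E-E^*)^2$ and $D$ are integrable on $(0,\infty)$. Recall that
$E(t)-\bar Ct$ is nonincreasing. If $E(t)\ge E^*+\varepsilon$, then
$E\ge E^*+\varepsilon/2$ on the preceding interval of length
$\varepsilon/(2\bar C)$. If $E(t)\le E^*-\varepsilon$, then $E\le E^*-\varepsilon/2$
on the following interval of that length. Integrability therefore forces
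$E(t)\to E^*$. For $a<s$ we have $\bar x=pe^{-\mu^*a}v^\circ$, so
$\bar x(t,a)\to pe^{-\mu^*a}$ uniformly for $a$ in bounded sets.

Now let $\rho$ be strictly decreasing and fix $\varepsilon>0$. An individual with
$a>A+2\varepsilon$ at a large time $t$ was present, with $a>A+\varepsilon$,
throughout $[t-\varepsilon h(0),t]$. Hence
\[
\int_{A+2\varepsilon}^\infty x(t,a)\,da
\le C_\varepsilon\int_{t-\varepsilon h(0)}^tD\,dt'\longrightarrow0 .
\]
Since $x\le\bar x$, we get $\limsup_{t\to\infty}\int(x-x^*)_+\,da\le2p\varepsilon$.
Thus $(x-x^*)_+\to0$ in $L^1$. Also $\ip{w}{x-x^*}=E-E^*\to0$, and $w$ lies between
two positive constants. It follows that $x(t)\to x^*$ in $L^1$.

Finally, take two extremals for $r=0$. By (b) they have the same yield rate.
Applying (d) for the first to the stationary program of the second shows that they
have the same $E^*$. They then have the same $A$.
\end{proof}

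\subsection{Proof of the periodic improvement}

\begin{proof}[Proof of Theorem~\ref{thm:periodic}]
Take $g_0=l_m-l$, $h(E)=(1+E)/2$, $\mu\equiv1$ and $p=10e$. For $j\ge1$, let
\[
\rho_j(a)=12+j(1-a)_+^2\qquad(0\le a\le2),
\]
and extend $\rho_j$ to a nonincreasing $C^1$ function that vanishes for $a\ge3$.
Define $w_j$ by $w_j'=\rho_jw_j$ and $w_j(1)=1$. Then Assumptions~\ref{ass:general}
and~\ref{ass:biomass} hold, and $w_j$ is log-concave. On $[0,1]$,
\[
w_j=e^{-12(1-a)-j(1-a)^3/3},\qquad k_j:=(\rho_j-12)w_j=j(1-a)^2w_j .
\]
As $j\to\infty$, $w_j\to0$ boundedly on $[0,1)$, and $k_j\,da$ converges weakly to
the unit mass at $a=1$. Every program satisfies
\begin{equation}\label{eq:example}
\ip{w_j'}{x}\le12E+\int_0^1k_j\bar x\,da,
\end{equation}
with equality under a size limit that lies in $[1,2]$.

\emph{Stationary programs.} Here $h\ge1/2$ is constant, $E=2h-1$, and eventually
$\bar x=phe^{-ha}$ on $[0,1]$. By \eqref{eq:balance} and \eqref{eq:example}, the
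yield rate is at most
\[
pw_j(0)+\Big(\frac{12}h-1\Big)(2h-1)+p\int_0^1k_je^{-ha}\,da .
\]
As $j\to\infty$ this converges, uniformly in $h\ge1/2$, to
\[
S(h)=25-\frac{12}h-2h+10e^{1-h}.
\]
We have $h^2S'(h)=2(1-h^2)+10(1-h^2e^{1-h})$. Both terms are positive for $h<1$ and
negative for $1<h\le3$. For $h>3$ the sum is less than $12-2h^2<0$. So
$\max S=S(1)=21$, and all stationary yield rates are at most $21+o(1)$ as
$j\to\infty$.

\emph{A periodic program.} Let $\nu\approx4.71$ be the least positive solution of
$\sin\nu=-1$, and put $\eta(s)=\varepsilon\cos\nu s$. In physiological time $s$,
prescribe $h=1+\eta$, that is, $E=1+2\eta$. The periodic passive density for this
path is
\[
\bar x(s,a)=p\,(1+\eta(s-a))\exp\Big[-a-\int_{s-a}^s\eta\Big].
\]
For all small $\varepsilon$ and all large $j$ we have
$\int_0^1w_j\bar x\,da<E<\int_0^2w_j\bar x\,da$. So a unique $A(s)\in(1,2)$
satisfies $\int_0^{A(s)}w_j\bar x\,da=E(s)$. We differentiate this equation in $s$.
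With constants independent of $j$, we have
$|\partial_s\bar x|\le C\varepsilon\bar x$ and $|E'|\le C\varepsilon$, and
$w_j\bar x$ is bounded below on $[1,2]$. Hence $|A'|<1$ for small $\varepsilon$,
uniformly in large $j$. The limit thus moves more slowly than the individuals, and
$x=\bar x\one_{\{a<A(s)\}}$ is the stock of a periodic moving size limit.

Let $\operatorname{av}$ denote the mean over a period in $s$. We have $dt=h\,ds$ and
$\operatorname{av}h=1$. By \eqref{eq:balance} and equality in \eqref{eq:example},
the average yield is
\[
pw_j(0)+\operatorname{av}\Big[(12-h)E+\int_0^1k_j\bar x\,da\Big].
\]
As $j\to\infty$ it tends to
\[
11-\varepsilon^2+10\operatorname{av}\big[(1+\eta(s-1))e^{-I(s)}\big],
\qquad I(s)=\int_{s-1}^s\eta .
\]
Now $e^{-I}\ge1-I$ and $\operatorname{av}\eta=\operatorname{av}I=0$, while
\[
\operatorname{av}[\eta(s-1)I(s)]=\frac{\varepsilon^2\sin\nu}{2\nu}
=-\frac{\varepsilon^2}{2\nu}.
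\]
The limit is therefore at least $21+(5/\nu-1)\varepsilon^2>21$. Fix a small
$\varepsilon>0$ and then take $j$ large.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In the biomass model with unrestricted effort, the growth-curve condition
\eqref{eq:curv} turns the stationary adjoint equation, with a positive price of
crowding, into a certificate of global optimality. No bound on the feedback is
needed because the first-order condition supplies one. At an extremal, $R<1$ and
$\beta A\le3/2$, whatever the values of $h'$, $\mu_1$ and $p$.

The results have four limitations. First, the optimal programs remove individuals
instantaneously, so for a fixed bound on effort Theorem~\ref{thm:main} gives only
an upper bound on the yield. Second, optimality of a fixed limit is proved only
for rates of the form \eqref{eq:biomass}. For $\chi=l^2$ and $\pi=l^3$ we prove that
a moving limit is optimal, but not that it can be held fixed. Third, for a given
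$r>0$ we do not prove that optimal programs from other initial states converge to
an extremal. Fourth, the constant $3$ in \eqref{eq:curv} is not claimed to be
sharp. Theorem~\ref{thm:periodic} shows only that it cannot be replaced by an
arbitrarily large one.

\appendix

\section{The balance identity}

\begin{lemma}\label{lem:balance}
Under Assumption~\ref{ass:general}, every program satisfies, for
$f\in C^1([l_0,l_m])$ and $r,T\ge0$,
\begin{equation}\label{eq:balance}
\mathcal C_{r,T}(f)+e^{-rT}\ip{f}{x(T)}
=\ip{f}{x_0}+\int_0^Te^{-rt}\big[pf(l_0)+\ip{gf'-(\mu+r)f}{x(t)}\big]dt .
\end{equation}
The same identity holds for $\bar x$ without the catch term. There are constants
$\bar E,\bar C>0$, depending on $x_0$ but not on the program, such that
$E(t)\le\bar E$ and $E(t)-\bar Ct$ is nonincreasing.
\end{lemma}

\begin{proof}
Fix a label $\xi$ with entry time $\tau\le T$. The function
$F(t)=e^{-rt}f(L(t,\xi))\Pi(t,\xi)$ is Lipschitz on $[\tau,T]$, and
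$F'=e^{-rt}(gf'-(\mu+r)f)\Pi$. Since $z(\tau-,\xi)=1$, Stieltjes integration by
parts gives
\[
\int_{[\tau,T]}F\,(-d_tz)+F(T)z(T,\xi)=F(\tau)+\int_\tau^TF'z\,dt .
\]
Integrating against $n(\xi)\,d\xi$ gives \eqref{eq:balance}, and the case $z=1$
gives the identity for $\bar x$. From $\mu\ge\mu_0$ we get
$\|\bar x(t)\|_{L^1}\le\|x_0\|_{L^1}+p/\mu_0$, which bounds $E$. Finally, take
$f=\chi$ and $r=0$ in \eqref{eq:balance}. The catch is nondecreasing in $T$ and the
integrand is bounded, which proves the last assertion.
\end{proof}

\section{Reaching the stationary state in finite time}

\begin{lemma}\label{lem:steer}
Under Assumptions~\ref{ass:general} and~\ref{ass:biomass}, let $(E^*,A)$ be an
extremal. There is $T_1<\infty$ such that, from every $x_0$, some moving size limit
has $x(t)=x^*$ for all $t\ge T_1$.
\end{lemma}

\begin{proof}
We harvest the whole initial stock and then let the biomass rise slowly. For
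$T_0\ge1$ and $t\in\mathbb R$, prescribe $E(t)=E^*\min(t_+/T_0,1)$. For
$0\le b\le A$, set
\[
m(t,b)=p\,w\Big(\int_{t-b}^t\frac{dt'}{h(E(t'))}\Big)
\exp\Big[-\int_{t-b}^t\mu(E(t'))\,dt'\Big].
\]
For $b\le t$, this is the biomass density of unharvested recruits of age $b$. Since
$E\le E^*$ and $w$ is nondecreasing,
\[
m(t,b)\ge pw(b)e^{-\mu^*b}\ge pw(0)e^{-\mu^*A}>0 .
\]
The first inequality gives $\int_0^Am(t,b)\,db\ge E^*$. So there is a unique
$B(t)\in[0,A]$ with $\int_0^{B(t)}m(t,b)\,db=E(t)$, and $B(0)=0$.

Both $|E'|$ and $|\partial_tm|$ are at most $C/T_0$, with $C$ independent of $T_0$.
By the lower bound on $m$, the function $B$ is therefore $1$-Lipschitz when $T_0$
is large. Then $W(t)=l_0-t+B(t)$ is nonincreasing with $W(0)=l_0$, and it defines a
moving size limit with path $E$. For $t\ge T_1:=T_0+A$ we have
$m(t,b)=pw(b)e^{-\mu^*b}$. Hence $B(t)=A$ and $x(t)=x^*$.
\end{proof}

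\end{document}
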